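# ON SUMS OF m-ACCRETIVE OPERATORS IN REFLEXIVE SPACES WITH FRÉCHET DIFFERENTIABLE NORMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout, $X$ is a real Banach space, $X^*$ is its dual, and $\langle x,x^*\rangle$ is the pairing. An *operator* $T$ on $X$ assigns to each point a possibly empty subset of $X$. Its domain and range are denoted by $D(T)$ and $R(T)$. It is *accretive* if

$$\|p-p'\|\le\|p-p'+\lambda(q-q')\|\quad\text{whenever } q\in T(p),\ q'\in T(p'),\ \lambda>0. \tag{1.1}$$

It is *m-accretive* if also $R(I+T)=X$, in which case $R(I+\lambda T)=X$ for every $\lambda>0$. It is *locally bounded* at $x$ if it maps some neighborhood of $x$ into a bounded set. Differentiability of a norm will always mean differentiability away from the origin.

In Hilbert space the m-accretive operators are the maximal monotone ones (Minty [16]). In other spaces the two notions differ, and it is the m-accretive operators that generate semigroups of contractions [8]. Rockafellar [20] proved that, in a reflexive space, two maximal monotone operators have a maximal sum as soon as the domain of one meets the interior of the domain of the other. Recent examples of Yang [23] and Boţ [4] show that reflexivity cannot be omitted.

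Less is known about the same question for accretive operators. The argument of [20] passes to inverses, and the inverse of an accretive operator need not be accretive. The existing results are of two kinds.

The first kind allows any Banach space, but requires one summand to be norm continuous (Martin [15], Webb [22], Barbu [1], Kobayashi [13]), or norm upper semicontinuous with compact convex values (Bothe [5]). The second kind admits discontinuous summands, but requires $X^*$ to be uniformly convex (Browder [6], Kato [12]). That assumption is what makes the Yosida approximations converge. Under Rockafellar's condition, the best result known to us is the following.

THEOREM (PRÜSS [19]). *Let $X$ and $X^*$ be uniformly convex. If $T_1$ and $T_2$ are m-accretive and $D(T_1)\cap\operatorname{int}D(T_2)\neq\varnothing$, then $T_1+T_2$ is m-accretive.*

We show here that neither uniformity assumption is needed.

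THEOREM 1. *Let $X$ be reflexive, and let the norms of $X$ and $X^*$ be Fréchet differentiable. Let $T_1$ and $T_2$ be m-accretive operators on $X$ satisfying one of the following equivalent conditions:*

(a) $D(T_1)\cap\operatorname{int}D(T_2)\ne\varnothing$;

(b) *$T_2$ is locally bounded at some point of $\operatorname{cl}D(T_1)\cap\operatorname{cl}D(T_2)$.*

*Then $T_1+T_2$ is m-accretive.*

Uniform convexity of $X$ or $X^*$ forces superreflexivity, whereas every reflexive space has an equivalent norm of the kind required in Theorem 1 (Troyanski [21]). For example, the $\ell_2$-sum of the spaces $\ell_n^n$, $n\ge2$, is covered in its natural norm and is not superreflexive.

Accretivity depends on the norm, however, so the hypothesis is a real restriction. We shall see in §4 that in dimension two it is also necessary, and that the conclusion can fail in a nonreflexive space whose norm is Fréchet differentiable and locally uniformly convex. We do not know whether Gâteaux differentiability of the two norms would suffice in Theorem 1.

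When the second summand is locally bounded wherever it matters, nothing need be assumed about $X^*$. Call $T$ *demiclosed* if $p_n\to p$, $q_n\in T(p_n)$ and $q_n\to q$ weakly imply $q\in T(p)$. Call $T$ *regular* on a closed set $K$ if its values on $K$ are nonempty and convex, and its restriction to $K$ is demiclosed and locally bounded at each point of $K$. A single-valued mapping that is *demicontinuous* on $K$, i.e. continuous from the norm topology to the weak topology, is regular on $K$.

THEOREM 2. *Let $X$ be reflexive with a Fréchet differentiable norm. Let $T_1$ be m-accretive, and let $T_2$ be accretive and regular on $\operatorname{cl}D(T_1)$. Then $T_1+T_2$ is m-accretive.*

For a single operator, the same method works with an arbitrary norm.

THEOREM 3. *Let $X$ be any reflexive Banach space. An accretive operator that is regular on all of $X$ is m-accretive. In particular, every demicontinuous accretive mapping of $X$ into itself is m-accretive.*

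The last assertion is classical when $X^*$ is uniformly convex [6], [12], or when the mapping is norm continuous [15].

The proofs rest on Proposition 3, an existence result for inclusions $u'+u+A(u)+F(u)\ni0$ in which $F$ is bounded and regular but need not be accretive. Exact solutions cannot be expected, since Peano's theorem fails in infinite dimensions [11]. The usual approximate solutions evaluate $F$ at a point near $u(t)$, and the classical estimate of the resulting error needs uniform smoothness. We construct approximate solutions that evaluate $F$ at $u(t)$ itself, at the price of an arbitrarily small total amount of jumping.

**2. Preliminary results.** In this section $X$ is reflexive. We first reduce m-accretivity to a local question, by a familiar use of Ekeland's principle.

PROPOSITION 1. *Let $T$ be a demiclosed accretive operator with $D(T)\ne\varnothing$. Suppose that for each $x_0\in D(T)$ and $h\in X$ there is a $\lambda\in(0,1]$ with $x_0+\lambda h\in R(I+\lambda T)$. Then $T$ is m-accretive.*

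**Proof.** Fix $f\in X$, and put $N(x)=\inf\{\|f-x-q\|\mid q\in T(x)\}$. By reflexivity and demiclosedness, $N$ is lower semicontinuous. Ekeland's principle [10] gives an $x_0\in D(T)$ such that $N(x)>N(x_0)-\|x-x_0\|$ for all $x\neq x_0$.

Choose $\lambda\in(0,1]$, $x$ and $q\in T(x)$ with $x+\lambda q=x_0+\lambda(f-x_0)$. Then $\|x-x_0\|\le\lambda N(x_0)$ by (1.1), while

$$f-x-q=(\lambda^{-1}-1)(x-x_0).$$

Hence $N(x)\le N(x_0)-\|x-x_0\|$. It follows that $x=x_0$ and $f=x+q$.

For the rest of the section the norm of $X$ is Fréchet differentiable. Let $j(x)$ be its derivative at $x\ne0$, and let $j(0)=0$. Then $j$ is a selection of the subdifferential of the norm, and it is norm continuous away from $0$. Condition (1.1) is equivalent to

$$\langle q-q',j(p-p')\rangle\ge0\quad\text{whenever } q\in T(p),\ q'\in T(p'). \tag{2.1}$$

An m-accretive $T$ is *maximal*: if a pair $(p,q)$ satisfies the inequality in (2.1) for all $q'\in T(p')$, then $q\in T(p)$. To see this, take $p'+q'=p+q$. Consequently $T$ is demiclosed and has convex values. We also note that, if $F$ is regular on $K$, weak compactness gives

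$$\limsup_{y\to x,\ y\in K}\ \sup\langle F(y),x^*\rangle\le\sup\langle F(x),x^*\rangle\qquad(x\in K,\ x^*\in X^*). \tag{2.2}$$

Fix an m-accretive operator $A$, and let $Y=\operatorname{cl}D(A)$. We need the following facts from the theory of Crandall–Liggett and Bénilan [8], [3], [2, Chapter 4]. For $z\in Y$ and a bounded strongly measurable function $b$ on a compact interval, the inclusion

$$u'+u+A(u)+b\ni0 \tag{2.3}$$

has a unique mild solution $u$ starting from $z$. It is continuous, with values in $Y$. We call it an *arc* with *forcing* $b$. Arcs can be translated in time, restricted and concatenated. If $q\in A(p)$, the constant $p$ is an arc with forcing $-p-q$. Any two arcs satisfy

$$\|u(t)-\tilde u(t)\|\le e^{s-t}\|u(s)-\tilde u(s)\|-\int_s^te^{\tau-t}\langle b-\tilde b,\,j(u-\tilde u)\rangle\,d\tau\qquad(s\le t). \tag{2.4}$$

(The usual statement has an extra term on the set where $u=\tilde u$. One removes it by applying that statement on each component of the complementary set.) In particular, the distance between two arcs grows by at most $\int\|b-\tilde b\|$.

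Until the end of the proof of Proposition 2, fix $M>0$ and consider only arcs with $\|b\|\le M$. Let $S(z,t)$ be the set of endpoints of such arcs of duration $t$ from $z$. A *cost* is a finite function $c(z,y,t)$ on $Y\times Y\times(0,\infty)$ such that

(i) $|c(z,y,t)-c(z',y',t)|\le\|z-z'\|+\|y-y'\|$;

(ii) $c(z,y,s+t)\le c(z,x,s)+c(x,y,t)$;

(iii) $c(z,y,t)\ge\operatorname{dist}(y,S(z,t))$;

(iv) $\inf_y c(z,y,t)=0$.

If $u$ is an arc of duration $t$ from $z$ to $y$, we write $c(u)=c(z,y,t)$, with $c(u)=0$ when $t=0$. By (i), (iii) and (iv), there are arcs of any given origin and duration whose cost is arbitrarily small. Since $S(z,t)$ has diameter at most $2Mt$, every arc of duration $t$ satisfies

$$c(u)\le2Mt. \tag{2.5}$$

The next result is our substitute for compactness. Its point is that (iv) survives the passage to a supremum, although $S(z,t)$ need not be relatively compact. The first step of the proof uses the device of aiming at a guide, due to Krasovskii and Subbotin [14]. The second cuts a small slice from a minimal convex set, in the spirit of Namioka and Asplund [17].

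PROPOSITION 2. *The supremum of an increasing net of costs is a cost.*

**Proof.** Let $c=\sup_i c_i$. By (i) and (2.5), $c$ is finite, and it inherits (i), (ii), (iii) and (2.5). We must prove (iv).

Let $Q=\{(k,r)\in X\times\mathbb R\mid\|k\|\le M,\ 0\le r\le2M\}$, and write $m(u)$ for the mean value of the forcing of an arc $u$. For $z\in Y$, an index $i$ and $\delta>0$, let $V(z,i,\delta)$ consist of the pairs $(m(u),r)\in Q$ such that $u$ is an arc from $z$ of some duration $t\in(0,\delta)$ with

$$c_i(u)<\delta t,\qquad c(u)\le(r+\delta)t.$$

These sets are nonempty, as one sees by taking $r=2M$. They shrink as $i$ increases and $\delta$ decreases. The intersection $V(z)$ of their weak closures is therefore nonempty and weakly compact.

Call $K\subset Q$ *admissible* if it is closed and convex, meets every $V(z)$, and contains $(k,r')$ whenever $(k,r)\in K$ and $0\le r'\le r$. The set $Q$ is admissible. By weak compactness and Zorn's lemma, there is a minimal admissible set $K$.

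*Step 1.* We show that, given $z$, $i$, $t>0$ and $\eta>0$, there are an arc $w$ from $z$ on $[0,t]$, with forcing $k(\cdot)$, and a measurable function $r(\cdot)$, such that

$$(k(\tau),r(\tau))\in K\ \text{ a.e.},\qquad c_i(w)\le\eta,\qquad c(w)\le\int_0^t r+\eta. \tag{2.6}$$

Let $\varepsilon=\eta/(1+t)$. Consider the triples $(u,w,r)$ in which $u$ and $w$ are arcs from $z$ on a common interval $[0,s]$, $0\le s\le t$, the forcing $k$ of $w$ satisfies $(k,r)\in K$ a.e., and

$$\|u(s)-w(s)\|\le\varepsilon,\qquad c_i(u)\le\varepsilon s,\qquad c(u)\le\int_0^s r+\varepsilon s. \tag{2.7}$$

Order the triples by extension. A totally ordered family has a cofinal sequence, and the forcings of that sequence define arcs up to the limiting time. These arcs satisfy (2.7), by continuity, (ii) and (2.5). So there is a maximal triple.

Suppose that its duration $s$ is less than $t$. Choose $(k_1,r_1)\in K\cap V(u(s))$, and put $\ell=j(u(s)-w(s))$. For every $\delta>0$ there is an arc $u_1$ from $u(s)$, of duration $h\in(0,\delta)$, with

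$$c_i(u_1)<\delta h,\qquad c(u_1)\le(r_1+2\delta)h,\qquad|\langle m(u_1)-k_1,\ell\rangle|<\delta.$$

Continue $u$ by $u_1$, and continue $k$ and $r$ by the constants $k_1$ and $r_1$. For small $\delta$ the last two inequalities in (2.7) persist. So does the first, if it was strict.

If instead $\|u(s)-w(s)\|=\varepsilon$, observe that an arc stays within $Mh$ of the unforced arc from the same point during a time $h$. Hence $j(u-w)\to\ell$ in norm, uniformly on $[s,s+h]$, as $\delta\to0$, whatever the choice of $u_1$. By (2.4),

$$\|u(s+h)-w(s+h)\|\le\varepsilon+h(-\varepsilon+\delta+o(1)),$$

which is less than $\varepsilon$ for small $\delta$. In both cases maximality is contradicted. Thus $s=t$, and (2.6) follows from (2.7) and (i).

*Step 2.* We show that $K\subset X\times\{0\}$. Together with (2.6), this proves (iv).

Suppose otherwise. The functionals that strongly expose a point of a given weakly compact convex set are norm dense in the dual [18, §5]. Hence there is a functional $L(k,r)=\langle k,x^*\rangle+r$ that strongly exposes a point $(k_0,r_0)$ of $K$, with $\|x^*\|$ so small that $r_0>0$. Put $\alpha=L(k_0,r_0)$ and $\varepsilon=r_0/7$. Strong exposure and the boundedness of $K$ give a $\beta\in(0,\varepsilon]$ such that

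$$\|k-k_0\|+|r-r_0|\le\varepsilon+(\varepsilon/\beta)(\alpha-L(k,r))\quad\text{for all }(k,r)\in K. \tag{2.8}$$

The set $K'=\{(k,r)\in K\mid L(k,r)\le\alpha-\beta\}$ is a proper closed convex subset of $K$, and it is stable under lowering $r$. By minimality it misses some $V(z)$. By weak compactness there are $i_0$ and $\delta_0$ with

$$K'\cap V(z,i_0,\delta_0)=\varnothing. \tag{2.9}$$

Fix $t\in(0,\delta_0)$, and let $y$ be the endpoint of the arc of duration $t$ from $z$ with constant forcing $k_0$. For $i\ge i_0$ and $0<\eta<\delta_0t$, take $w$ as in (2.6), and let $\bar r$ be the mean of $r(\cdot)$. The pair $(m(w),\bar r)$ lies in $K\cap V(z,i_0,\delta_0)$, so $L(m(w),\bar r)>\alpha-\beta$. Integrating (2.8) along $w$, we obtain

$$\|w(t)-y\|\le\int_0^t\|k-k_0\|\le2\varepsilon t,\qquad\bar r\ge5\varepsilon. \tag{2.10}$$

Thus $c_i(z,y,t)\le2\varepsilon t+\eta$. The point $y$ depends on neither $i$ nor $\eta$, so $c(z,y,t)\le2\varepsilon t$.

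Now take any one of these arcs $w$. By (2.10) and (i), $c(w)\le4\varepsilon t$, so that $(m(w),4\varepsilon)\in V(z,i_0,\delta_0)$. Since $\bar r\ge5\varepsilon$, this pair also lies in $K$, and $L(m(w),4\varepsilon)\le\alpha-\varepsilon$. It therefore lies in $K'$, contrary to (2.9). The proposition is proved.

A *broken arc* from $z$ to $y$ is a finite sequence of arcs on consecutive time intervals. Its *defect* is the sum of the norms of its jumps, including the jump from $z$ to the start of the first arc and the jump from the end of the last arc to $y$. We regard it as a left continuous function with initial value $z$.

A pair $(v,b)$ is an *$\eta$-path* from $z$ if there are broken arcs $v_n$ from $z$, on a fixed time interval and of defect at most $\eta$, such that $v_n\to v$ in norm almost everywhere and their forcings converge to $b$ weakly in $L^2(X)$. We say that $v(s)$ is *defined* when $\lim v_n(s)$ exists. This is always so at the initial time. Every arc is a $0$-path.

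PROPOSITION 3. *Let $F$ be regular on $Y$, with $F(Y)$ bounded. For every $z\in Y$, $t>0$ and $\eta>0$, there is an $\eta$-path $(v,b)$ from $z$ on $[0,t]$ such that $b(s)\in F(v(s))$ almost everywhere.*

**Proof.** Take $M>0$ to be a bound for $F(Y)$. Call an arc a *$\delta$-arc* if, for almost every $s$, one has $b(s)\in F(y)$ for some $y\in Y$ with $\|y-u(s)\|\le\delta$.

There are $\delta$-arcs of every origin and duration. For a duration at most $\delta/(2M)$, approximate the unforced arc within $\delta/2$ by a $Y$-valued step function $y(\cdot)$, and choose a step function $b(s)\in F(y(s))$. Longer $\delta$-arcs are obtained by concatenation.

Let $c_\delta(z,y,s)$ be the infimum of the defects of the broken arcs of duration $s$ from $z$ to $y$ that are made of $\delta$-arcs. This is a cost. Indeed, (i), (ii) and (iv) are clear, and (iii) holds because the unbroken arc from $z$ with the same forcing ends within the defect of $y$. The costs $c_\delta$ increase as $\delta$ decreases. By Proposition 2, their supremum is a cost. By Proposition 2 again and Zorn's lemma, there is a maximal cost $c$ that dominates all of them.

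For $h>0$, let $c^h(z,y,s)$ be the infimum of the sums $\sum c(z_{l-1},z_l,s_l)$ over finite chains from $z$ to $y$ with $\sum s_l=s$ and $s_l\le h$. This is again a cost, and $c^h\ge c$. Hence $c^h=c$.

Choose $y$ with $c(z,y,t)<\eta/2$. Since $c^h=c$, we can successively choose nested partitions $\mathcal P_n$ of $[0,t]$, of mesh at most $1/n$, and attach a point of $Y$ to each new node, so that

$$\sum_{J\in\mathcal P_n}c(J)<\eta/2.$$

Here $z$ and $y$ are attached to $0$ and $t$, and $c(J)$ is the cost of passing between the points attached to the ends of $J$ in the time $|J|$. For $J\in\mathcal P_n$, the total cost of the intervals of $\mathcal P_m$ inside $J$ increases with $m$. Let $\sigma(J)$ be its limit. Then $\sum_{J\in\mathcal P_n}\sigma(J)\le\eta/2$.

Since $c\ge c_{1/n}$, we can join consecutive points of the $n$th partition by broken arcs made of $(1/n)$-arcs, with defects at most $c(J)+\eta|J|/(2nt)$. Together they form a broken arc $v_n$ of defect at most $\eta$. Let $b_n$ be its forcing.

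Suppose that $s$ is not a node, and let $J_n(s)$ be the interval of $\mathcal P_n$ containing it. The numbers $\sigma(J_n(s))$ decrease with $n$. Their limits, summed over any finite set of values of $s$, give at most $\eta/2$. So the limit is $0$ for all but countably many $s$.

For $m\ge n$, the point $v_m(s)$ lies within

$$M/n+\sigma(J_n(s))+\eta/n$$

of the value at $s$ of the unforced arc issuing from the point attached to the left end of $J_n(s)$. That value does not depend on $m$. Therefore $v_m(s)$ converges to some $v(s)$ for all but countably many $s$.

Pass to a subsequence along which $b_n\to b$ weakly in $L^2(X)$. By Mazur's theorem, suitable convex combinations of the tails of $(b_n)$ converge to $b$ almost everywhere. At almost every $s$, (2.2) then gives $\langle b(s),x^*\rangle\le\sup\langle F(v(s)),x^*\rangle$ for all $x^*$. As $F(v(s))$ is closed and convex, it contains $b(s)$.

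PROPOSITION 4. *Let $(v,b)$ be an $\eta$-path and $(\tilde v,\tilde b)$ an $\tilde\eta$-path. If both are defined at $s$ and at $t>s$, then*

$$\|v(t)-\tilde v(t)\|\le e^{s-t}\|v(s)-\tilde v(s)\|-\int_s^te^{\tau-t}\langle b-\tilde b,\,j(v-\tilde v)\rangle\,d\tau+\eta+\tilde\eta. \tag{2.11}$$

**Proof.** For the approximating broken arcs put $d_n(\tau)=e^{\tau-t}\|v_n(\tau)-\tilde v_n(\tau)\|$, and let $\theta(d)=(\varepsilon^2+d^2)^{1/2}$. Between jumps, (2.4) bounds the distributional derivative of $d_n$ from above. Since $0\le\theta'\le1$ on $[0,\infty)$, the chain rule gives

$$\theta(d_n(t))\le\theta(d_n(s))-\int_s^te^{\tau-t}\langle b_n-\tilde b_n,\ \theta'(d_n)\,j(v_n-\tilde v_n)\rangle\,d\tau+\eta+\tilde\eta.$$

Because $\theta'(0)=0$, the functions $\theta'(d_n)j(v_n-\tilde v_n)$ converge almost everywhere, and hence strongly in $L^2(X^*)$. Let $n\to\infty$ and then $\varepsilon\to0$.

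COROLLARY. *Let $(v_n,b_n)$ be $\eta_n$-paths on intervals containing $[0,1]$, where $\eta_n\to0$. Suppose that $\int_0^1\|b_n\|$ is bounded, and that $v_n$ tends to a constant $x$ uniformly on the part of $[0,1]$ where it is defined. Then there is a probability measure $\nu$ on $[0,1]$ with bounded density such that a subsequence of $\int b_n\,d\nu$ converges weakly to a vector $\bar b$ with $0\in x+A(x)+\bar b$.*

**Proof.** Choose $s<t$ in $[0,1]$ at which every $v_n$ is defined, and let $\nu$ be proportional to $e^\tau d\tau$ on $[s,t]$. The integrals $\int b_n\,d\nu$ are bounded, so a subsequence has a weak limit $\bar b$.

Let $q\in A(p)$ with $p\ne x$. Then $j(v_n-p)\to j(x-p)$ uniformly. Applying (2.11) to $v_n$ and the constant $p$, and passing to the limit, we get

$$\|x-p\|\le-\langle\bar b+p+q,\,j(x-p)\rangle.$$

That is, $\langle-x-\bar b-q,\,j(x-p)\rangle\ge0$. The conclusion follows from the maximality of $A$.

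The last two propositions are needed only for Theorem 1, and in them the norm of $X^*$ is also Fréchet differentiable. By Šmulian's criterion [9, Chapter I], $X$ is then strictly convex, and for $d\neq0$

$$\limsup\|w_n\|\le\|d\|\ \text{ and }\ \liminf\langle w_n,j(d)\rangle\ge\|d\|\quad\text{imply}\quad w_n\to d. \tag{2.12}$$

The first proposition is a local form of the estimate that Prüss [19] obtained from uniform convexity.

PROPOSITION 5. *Let $T$ be accretive and $\bar x\in\operatorname{int}D(T)$. Then $T$ is locally bounded at $\bar x$. Moreover, for each $x_0\in X$ there are positive numbers $r,\rho,C$ such that*

$$\rho\|q\|\le C+\langle q,j(x-\bar x)\rangle\quad\text{whenever } q\in T(p),\ \|p-x_0\|\le r,\ \|x-x_0\|\le r. \tag{2.13}$$

**Proof.** The sets

$$E_m=\{y\mid\langle q,j(p-y)\rangle\ge-m\ \text{ whenever } q\in T(p)\}$$

are closed, and $y\in E_m$ if $T(y)$ has an element of norm at most $m$.

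We first prove (2.13) with $\bar x$ replaced by any point $a\ne x_0$ such that $E_m$ contains the closed ball of some radius $2\sigma>0$ about $a$. Put $d=x_0-a$. Given $0\ne q\in T(p)$ with $\|p-x_0\|\le\sigma$, let $w=d-\sigma q/\|q\|$. Then $p-w\in E_m$, so

$$\|w\|=\langle w,j(w)\rangle\le\|d\|+\sigma m/\|q\|.$$

By (2.12), there is a $\gamma>0$ such that $\|w-d\|=\sigma$ and $\|w\|\le\|d\|+\gamma$ imply $\langle w,j(d)\rangle\le\|d\|-\gamma$. Therefore $\langle q,j(d)\rangle\ge(\gamma/\sigma)\|q\|$ whenever $\|q\|\ge\sigma m/\gamma$. The continuity of $j$ at $d$ now yields the estimate, with $\rho=\gamma/(2\sigma)$.

By Baire's theorem, some $E_m$ contains a ball with center $a\ne\bar x$. Choose $s>0$ with $y=\bar x+s(\bar x-a)\in D(T)$. For $p$ near $\bar x$, the point $x=\bar x+(\bar x-p)/s$ is near $\bar x$, and $j(x-a)=j(y-p)$. By (2.1), $\langle q,j(y-p)\rangle$ is bounded above, independently of $p$ and $q\in T(p)$. The estimate just proved, with $x_0=\bar x$, shows that $T$ is locally bounded at $\bar x$.

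This gives (2.13) for $x_0=\bar x$. It also shows that a ball about $\bar x$ lies in some $E_m$, and so (2.13) holds for every other $x_0$.

We next truncate the values of an m-accretive operator $T$. The truncation is not claimed to be accretive. What we shall use is that its failure to be accretive is bounded by a product.

Recall that, for $\mu>0$, the inclusion $q\in T(y-\mu q)$ has a unique solution $q=T_\mu(y)$, the Yosida approximation, which is continuous in $(\mu,y)$. Let $F_M(y)$ be the set of all $q$ such that

$$\|q\|\le M,\qquad q\in T(y-\mu q)\ \text{ for some }\mu\ge0\text{ with }\mu(M-\|q\|)=0. \tag{2.14}$$

PROPOSITION 6. *Let $T$ be m-accretive, $q_0\in T(0)$ and $M>2\|q_0\|$. Then $F_M$ is regular on $X$. Every $q\in F_M(y)$ satisfies*

$$\langle q,j(y)\rangle\ge-\|q_0\|,\qquad q\in T(p)\ \text{ for some } p \text{ with }\|p\|\le5\|y\|. \tag{2.15}$$

*If also $q'\in F_{M'}(y')$, then*

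$$\langle q-q',j(y-y')\rangle\ge-2\Big(\frac1M+\frac1{M'}\Big)\|q\|\,\|q'\|. \tag{2.16}$$

**Proof.** If $q\in T(y-\mu q)$, then (1.1) gives $\|y-\mu q\|\le\|y-\mu q_0\|$, whence

$$\mu\|q\|\le2\|y\|+\mu\|q_0\|. \tag{2.17}$$

In (2.14) we therefore have $\mu M\le4\|y\|$, which proves the second part of (2.15). For any $q'\in T(y')$, the monotonicity of $j$ and (2.1) give

$$\langle q,j(y-y')\rangle\ge\langle q,j(y-\mu q-y')\rangle\ge-\|q'\|. \tag{2.18}$$

This contains the first part of (2.15).

For (2.16), let $\mu$ and $\mu'$ correspond to $q$ and $q'$. If both vanish, use (2.1). If $\mu>0=\mu'$, then $\|q\|=M$, and the left side is at least $-2\|q'\|$ by (2.18). The opposite case is symmetric. If both are positive, then $\|q\|=M$, $\|q'\|=M'$, and the left side is at least $-M-M'$.

The set $F_M(y)$ is nonempty. Indeed, $\|T_\mu(y)\|<M$ for large $\mu$, by (2.17). Either $\|T_\mu(y)\|=M$ for some $\mu$, or $\|T_\mu(y)\|<M$ for all $\mu$. In the latter case a weak limit of $T_\mu(y)$ along a sequence $\mu\to0$ belongs to $T(y)$ and has norm at most $M$.

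To prove convexity, let $q,q'\in F_M(y)$ correspond to $\mu>\mu'\ge0$. By (1.1), the convex function

$$\sigma\mapsto\|(\mu-\sigma)q+(\sigma-\mu')q'\|$$

is nondecreasing on $[0,\infty)$. It equals $(\mu-\mu')M$ at $\mu'$, and it is no larger at $\mu$. The segment from $q$ to $q'$ thus lies on a sphere, and $q=q'$ by strict convexity. So $F_M(y)$ is either a single point or the intersection of $T(y)$ with a ball.

Finally, let $y_n\to y$, and let $q_n\in F_M(y_n)$ converge weakly to $q$. The corresponding $\mu_n$ are bounded, and we may assume $\mu_n\to\mu$. If $\mu=0$, then $q\in T(y)$ and $\|q\|\le M$. If $\mu>0$, then $q_n\to T_\mu(y)$ in norm, so $\|q\|=M$. In both cases $q\in F_M(y)$.

**3. Proofs of the main results.**

**Proof of Theorem 1.** By Proposition 5, (a) implies (b). Conversely, let $T_2$ be locally bounded at a point $x$ as in (b), and take $q\in T_2(p)$ with $p$ close to $x$. By (1.1), the point $y-\mu(T_2)_\mu(y)$ lies within $\|y-p\|+\mu\|q\|$ of $p$. So for all $y$ near $x$, the vectors $(T_2)_\mu(y)$ stay bounded as $\mu\to0$, and $y\in D(T_2)$ by demiclosedness. This gives (a).

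Fix $\bar x\in D(T_1)\cap\operatorname{int}D(T_2)$. The sum $T_1+T_2$ is accretive by (2.1). It is also demiclosed. For suppose that $p_n\to x_0$, $q_n'\in T_1(p_n)$ and $q_n\in T_2(p_n)$, with $q_n'+q_n$ weakly convergent. The numbers $\langle q_n',j(p_n-\bar x)\rangle$ are bounded below by (2.1), so the numbers $\langle q_n,j(p_n-\bar x)\rangle$ are bounded above. By (2.13), $(q_n)$ is bounded. We can then pass to weak limits in the two summands separately.

It remains to verify the local condition of Proposition 1, for given $x_0\in D(T_1)\cap D(T_2)$ and $h\in X$. After a translation, $x_0=0$. Put

$$A=\lambda(T_1-h),\qquad B=\lambda T_2. \tag{3.1}$$

We have to find $\lambda\in(0,1]$ and $x$ such that

$$0\in x+A(x)+B(x). \tag{3.2}$$

Take $r,\rho,C$ from Proposition 5, applied to $T_2$ and $x_0=0$. Since $\lambda\le1$, (2.13) holds for $B$ as well. Fix $\lambda$ so small that there are $a_0\in A(0)$ and $q_0\in B(0)$ with $\|a_0\|+\|q_0\|\le r/10$.

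For integers $n>\max(10/r,2\|q_0\|)$, let $F_n$ be the truncation (2.14) of $B$ with $M=n$. Proposition 3 provides a $(1/n)$-path $(v_n,b_n)$ from $0$ on $[-n,1]$ with $b_n\in F_n(v_n)$ almost everywhere.

We need two bounds that do not depend on $n$. Comparing $v_n$ with the constant $0$ in (2.11), and using (2.15), we find

$$\|v_n(t)\|\le\|a_0\|+\|q_0\|+1/n\le r/5. \tag{3.3}$$

By (2.15) and (2.13), it follows that $\rho\|b_n\|\le C+\langle b_n,j(v_n-\bar x)\rangle$ almost everywhere. Next choose $\bar a\in A(\bar x)$, and compare $v_n$ with the constant $\bar x$. This gives

$$\int_{-n}^te^{\tau-t}\langle b_n,j(v_n-\bar x)\rangle\,d\tau\le\|\bar x\|+\|\bar x+\bar a\|+1$$

for almost every $t$, and by continuity for every $t$. Hence there is a constant $C_1$ with

$$\int_{-n}^te^{\tau-t}\|b_n(\tau)\|\,d\tau\le C_1\qquad(-n\le t\le1). \tag{3.4}$$

In particular, the integral of $\|b_n\|$ over any interval of length one is at most $eC_1$.

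The forcings may concentrate on small sets of times, where accretivity is lost. To deal with this we compare two paths at different times and average over the shift, a form of the doubling of the time variable used in [3]. Let $m\ge n$, and let $t,t'\in[0,1]$ be such that $v_n(t)$ and $v_m(t')$ are defined. Apply (2.11) to $v_n$ and $v_m(\cdot+t'-t)$ on $[t-L,t]$, and let $L$ increase to $n$ through values for which both are defined at $t-L$. By (2.16) and (3.3),

$$\|v_n(t)-v_m(t')\|\le re^{-n}+\frac2n+\frac4n\int_0^ne^{-\tau}\|b_n(t-\tau)\|\,\|b_m(t'-\tau)\|\,d\tau.$$Integrate over $t'\in[0,1]$, and put $x_m=\int_0^1v_m$. Fubini's theorem and (3.4) give

$$\|v_n(t)-x_m\|\le re^{-n}+(2+4eC_1^2)/n. \tag{3.5}$$

Integration over $t$ shows that $(x_m)$ is a Cauchy sequence. If $x$ is its limit, then $v_n\to x$ uniformly on $[0,1]$, by (3.5).

The corollary to Proposition 4 now yields a measure $\nu$ and a weak limit $\bar b$ of a subsequence of $\int b_n\,d\nu$, with $0\in x+A(x)+\bar b$. Let $q\in B(p)$ with $p\ne x$. For large $n$ we have $q\in F_n(p)$, so (2.16) gives

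$$\langle b_n(\tau)-q,\ j(v_n(\tau)-p)\rangle\ge-(4/n)\|q\|\,\|b_n(\tau)\|\quad\text{a.e.}$$

Integrate with respect to $\nu$ and let $n\to\infty$. Since $j(v_n-p)\to j(x-p)$ uniformly and $\int\|b_n\|\,d\nu$ is bounded, we obtain $\langle\bar b-q,j(x-p)\rangle\ge0$. By maximality, $\bar b\in B(x)$. This proves (3.2), and with it the theorem.

**Proof of Theorem 2.** The sum is accretive by (2.1). It is demiclosed, because $T_1$ is demiclosed and $T_2$ is regular on $Y=\operatorname{cl}D(T_1)$. As before, Proposition 1 reduces the theorem to solving (3.2) for some $\lambda\in(0,1]$, where $0\in D(T_1)$ and $A,B$ are given by (3.1).

Choose $r>0$ so that the values of $T_2$ on $\{y\in Y\mid\|y\|\le2r\}$ have a common bound $M$. Let $\chi\colon X\to[0,1]$ be continuous, equal to $1$ for $\|y\|\le r$ and to $0$ for $\|y\|\ge2r$. Then $F(y)=\chi(y)B(y)$ is regular on $Y$ and bounded by $\lambda M$. Fix $\lambda$ so small that $\|a_0\|+\lambda M\le r/2$ for some $a_0\in A(0)$.

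For $n\ge2/r$, Proposition 3 gives a $(1/n)$-path $(v_n,b_n)$ from $0$ on $[-n,1]$ with $b_n\in F(v_n)$ almost everywhere. Comparison with the constant $0$ shows that $\|v_n\|\le r$. Thus in fact $b_n\in B(v_n)$ almost everywhere. Since $B$ is accretive, (2.11) gives

$$\|v_n(t)-v_m(t')\|\le2re^{-n}+2/n\qquad(m\ge n;\ t,t'\in[0,1]) \tag{3.6}$$

whenever the left side is defined.

Hence $v_n$ converges uniformly on $[0,1]$ to a constant $x\in Y$ with $\|x\|\le r$. By the corollary to Proposition 4, $0\in x+A(x)+\bar b$, where $\bar b$ is a weak limit of averages of the $b_n$. Finally, $\bar b\in B(x)$ by (2.2).

**Proof of Theorem 3.** Write $|\cdot|$ for the given norm, and choose an equivalent Fréchet differentiable norm $\|\cdot\|\ge|\cdot|$ [21]. We follow the proof of Theorem 2, with $T_1=0$ and with $T_2$ the given operator. Proposition 1 is applied in the norm $|\cdot|$, and the paths are constructed in the norm $\|\cdot\|$. This is possible because $A=-\lambda h$ is constant, and so m-accretive in every norm. The only step that must be replaced is (3.6).

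Let $(v,b)$ be an $\eta$-path and $(\tilde v,\tilde b)$ an $\tilde\eta$-path, both defined at $s$ and at $t>s$, with $b\in B(v)$ and $\tilde b\in B(\tilde v)$ almost everywhere. Put

$$d(\tau)=e^{\tau-t}(v-\tilde v)(\tau),\qquad g(\tau)=e^{\tau-t}(b-\tilde b)(\tau),\qquad E(\tau)=d(\tau)+\int_s^\tau g.$$

Now (2.3) is a linear differential equation. For the approximating broken arcs, the function corresponding to $E$ is therefore a step function of variation at most $\eta+\tilde\eta$. By weak lower semicontinuity of the norm, the same bound holds for the variation of $E$ over any partition by points where it is defined. Moreover, (1.1) says that for almost every $\tau$,

$$|d(\tau)|\le|d(\tau)+\kappa g(\tau)|\quad\text{for all }\kappa>0. \tag{3.7}$$

Given $\varepsilon>0$, choose a partition $s=\tau_0<\dots<\tau_k=t$ whose interior points satisfy (3.7), such that

$$\sum_{l=1}^k\int_{\tau_{l-1}}^{\tau_l}|g-g_l|<\varepsilon,\qquad\text{where } g_l=g(\tau_l)\text{ for } l<k,\quad g_k=0.$$

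A fine uniform grid with a suitable offset will do, as one sees by averaging over the offset and using the continuity of translation in $L^1(X)$. Then

$$|d(\tau_l)|\le|d(\tau_l)+(\tau_l-\tau_{l-1})g_l|\le|d(\tau_{l-1})|+|E(\tau_l)-E(\tau_{l-1})|+\int_{\tau_{l-1}}^{\tau_l}|g-g_l|.$$

Summing and letting $\varepsilon\to0$, we get $|d(t)|\le|d(s)|+\eta+\tilde\eta$. This yields (3.6) with $|\cdot|$ on the left, and the rest of the argument is unchanged.

**4. Applications.** The theorems above give strong solutions of evolution inclusions in which both terms may be discontinuous and multivalued, with no compactness assumption.

THEOREM 4. *Let $X$, $T_1$ and $T_2$ satisfy the hypotheses of Theorem 1 or of Theorem 2. For each $x\in D(T_1)\cap D(T_2)$ there is a unique Lipschitz function $u\colon[0,\infty)\to X$ with $u(0)=x$ and*

$$u'(t)+T_1(u(t))+T_2(u(t))\ni0\quad\text{for almost every } t. \tag{4.1}$$

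*The distance between two such solutions is nonincreasing.*

**Proof.** These assertions hold for any m-accretive operator in a reflexive space [8], [2, Chapter 4], and $T_1+T_2$ is such an operator.

There is also an accretive counterpart of the results on variational inequalities in [20, §4]. Let $K$ be a nonempty closed convex set admitting a retraction $P\colon X\to K$ with

$$\langle z-Pz,\,j(y-Pz)\rangle\le0\qquad(z\in X,\ y\in K). \tag{4.2}$$

These sets are the sunny nonexpansive retracts [7]. In Hilbert space every nonempty closed convex set is one.

THEOREM 5. *Let $X$ be reflexive with a Fréchet differentiable norm, let $K$ be as above, and let $T$ be accretive. Assume one of the following:*

(a) *$T$ is regular on $K$;*

(b) *the norm of $X^*$ is Fréchet differentiable, $T$ is m-accretive, and $K\cap\operatorname{int}D(T)$ or $D(T)\cap\operatorname{int}K$ is nonempty.*

*Then for each $f\in X$ there is exactly one $x\in K\cap D(T)$ such that, for some $q\in T(x)$,*

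$$\langle x+q-f,\,j(y-x)\rangle\ge0\quad\text{for all } y\in K. \tag{4.3}$$

**Proof.** For $x\in K$, let $N(x)$ consist of the vectors $w$ with $\langle w,j(y-x)\rangle\le0$ for all $y\in K$. Let $N(x)$ be empty elsewhere. Then $N$ has domain $K$, and it is m-accretive by (2.1) and (4.2). By Theorem 2 in case (a) and Theorem 1 in case (b), $N+T$ is m-accretive. Condition (4.3) says that $f\in x+N(x)+T(x)$.

We close with the examples announced in §1.

THEOREM 6. *Let $\dim X=2$. The following are equivalent:*

(a) *$T_1+T_2$ is m-accretive whenever $T_1$ and $T_2$ are m-accretive and $D(T_1)\cap\operatorname{int}D(T_2)\neq\varnothing$;*

(b) *the norms of $X$ and $X^*$ are differentiable.*

**Proof.** Theorem 1 shows that (b) implies (a). For the converse we use the following construction. Let $\varphi\in X^*$ and $\varphi(w)=1$, and suppose that $Px=x-\varphi(x)w$ has norm one. If $\beta$ is a maximal monotone graph in $\mathbb R$, then $x\mapsto\beta(\varphi(x))w$ is m-accretive. Indeed, its resolvent is

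$$y\mapsto Py+(I+\lambda\beta)^{-1}(\varphi(y))\,w,$$

and the difference of the values at $y$ and $y'$ lies on the segment from $P(y-y')$ to $y-y'$.

Suppose that the norm of $X^*$ is not differentiable, so that $X$ is not strictly convex. There are coordinates in which $\|(s,t)\|\ge|s|$, with equality for $|t|\le|s|$. Take $w=(0,1)$, $\varphi_1=t$ and $\varphi_2=t-s$. Let $\beta_1$ and $\beta_2$ be the normal cone operators of $(-\infty,0]$ and $[0,\infty)$. The resulting operators have domains $\{t\le0\}$ and $\{t\ge s\}$, whose interiors meet. But $R(I+T_1+T_2)\subset\{s\le0\}$.

Suppose instead that a unit vector $x_0$ has two distinct norming functionals $\ell_1$ and $\ell_2$. Take $\varphi\neq0$ with $\varphi(x_0)=0$, and $w_i\in\ker\ell_i$ with $\varphi(w_i)=1$. The corresponding projections are $x\mapsto\ell_i(x)x_0$, which have norm one. Let $T_i(x)=\operatorname{sign}(\varphi(x))w_i$, where $\operatorname{sign}0=[-1,1]$. Both operators are m-accretive and defined everywhere. At every point of the line $\mathbb Rx_0$, their sum takes both of the values $\pm(w_1-w_2)$, which are nonzero multiples of $x_0$. Hence the sum is not accretive.

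REMARK. In a reflexive space, a Fréchet differentiable and locally uniformly convex norm satisfies the hypotheses of Theorem 1. Without reflexivity these two properties are not enough.

The space $c_0$ has an equivalent norm with both properties [9, Chapter II]. Averaging its square over all changes of sign of the coordinates preserves them, and makes the coordinate basis 1-unconditional. In this norm the operator $T_1(x)=(kx_k+1)_{k\ge1}$, defined where this sequence lies in $c_0$, is m-accretive. Its resolvent is

$$y\mapsto\big((y_k-\lambda)/(1+\lambda k)\big)_k.$$

We have $0\notin D(T_1)$. However, the points $x^\lambda=(I+\lambda T_1)^{-1}0$ tend to $0$ as $\lambda\to0$, and the norms $\|T_1(x^\lambda)\|$ have a bound $R$.

Let $T_2(x)=Rx/\|x\|$ for $x\ne0$, and let $T_2(0)$ be the closed ball of radius $R$. For $\|x\|\ge\|y\|>0$, applying $j(x-y)$ to the identity

$$x-y=(\|x\|-\|y\|)\frac{x}{\|x\|}+\|y\|\Big(\frac x{\|x\|}-\frac y{\|y\|}\Big)$$

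gives (2.1) for $T_2$. The case $y=0$ and the equality $R(I+T_2)=X$ are immediate. So $T_2$ is m-accretive, bounded and defined everywhere.

If $0\in x+T_1(x)+T_2(x)$, then $x\ne0$ and $\langle T_1(x),j(x)\rangle=-\|x\|-R$. On the other hand, (2.1) gives $\langle T_1(x),j(x-x^\lambda)\rangle\ge-R$, and letting $\lambda\to0$ yields a contradiction. Thus $T_1+T_2$ is not m-accretive.
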